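# Extrapolating Without Knowing Where the Law Begins: Minimax Compute for Eventually Log-Linear Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal designs for learning a scaling law usually assume that the law holds down to the cheapest model. We determine how much compute is needed when it holds only beyond an unknown *onset*. In our model, the cost of a run is the product of a fixed number $p$ of design factors, and the noise is Gaussian. The response is exactly log-linear once every factor passes its threshold, and is arbitrary elsewhere. The target lies well beyond all possible onsets, and the requested accuracy is at or below the noise level of one extrapolation.

Suppose that a run at the onset costs at most $B$. If the onset is known, the required budget is proportional to $B$. If it is unknown and $p\ge2$, we show that the worst-case budget is proportional to $B^2(\log B)^{p-2}$. The lower bound holds for all sequential designs, and a tournament among candidate onsets attains it. We also find the exact order for fixed designs, and show that for $p\ge3$ no bounded number of configurations attains the exponent 2. Finally, not knowing $B$ costs only a further constant when $p\ge2$, but a logarithmic factor when $p=1$.

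## 1 Introduction

Scaling laws let practitioners forecast an expensive training run from cheap ones (Kaplan et al., 2020; Hoffmann et al., 2022). Choosing the cheap runs is a design problem. The paper *Extrapolating Large Models from the Small: Optimal Learning of Scaling Laws*, which we cite as ELMS, solves this problem for a linear law in one factor. It measures a forecast by its Equivalent Sample Size (ESS). Under a convexity condition on the cost, it proves that an optimal design uses at most two scales besides the smallest one. Its appendix proposes an extension to several factors, and its conclusion raises the problem of misspecification.

One form of misspecification is especially relevant to such designs. They spend many runs on the smallest model, whereas empirical laws often start only after model size and data size are large enough (Hestness et al., 2017; Vigl et al., 2026). With one factor there is an easy repair. If the law is known to start at a run of cost at most $B$, one shifts the design to that run and pays a factor $B$. With several factors, a bound on the cost does not locate the onset, because many incomparable configurations have the same cost.

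We ask how much of the efficiency of ELMS any method can retain in this situation. We keep its Gaussian noise and exponential cost, fix the number $p$ of factors, and consider a distant target and a sufficiently fine accuracy (Assumption 1). We make three contributions.

First, we prove that the factor $B$ becomes $B^2(\log B)^{p-2}$ in the worst case, for every $p\ge2$. The hard instances are continuous, piecewise linear and increasing in every factor. They agree on every run of cost at most $B^2$, so no diagnostic computed from such runs can separate them.

Second, we construct designs that match this bound, including its dependence on accuracy and confidence. Shifting to a point beyond every possible onset would cost $B^p$. Our designs instead compare onsets in pairs. For $p\ge3$ and constant confidence, fixed designs lose a factor of order $\log\log B$ against sequential ones. In the same regime, a design within a constant of optimal needs at least order $(\log B)^{p-2}$ distinct configurations.

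Third, we remove the knowledge of $B$. For $p\ge2$, one design achieves the minimax accuracy for all onset costs up to any given cap, at a constant overhead. For $p=1$, the overhead is logarithmic in the cap, and it is at least a power of the cap if only three scales are allowed.

Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4–6 present the three contributions. Section 7 gives shape assumptions that avoid the squaring, and Section 8 concludes. All proofs are in Appendix A.

## 2 Related Work

Optimal design for linear prediction and extrapolation goes back to Elfving (1952) and Hoel & Levine (1964). ELMS is the closest work to ours, and we take from it the observation model, the cost and the ESS. Li et al. (2026) select scaling experiments sequentially under a budget. Kricheli et al. (2026) study which token-to-parameter ratios a design should cover. Videau et al. (2026) fit a coupled law on a cheap L-shaped grid. These designs are derived for a parametric law that describes the pilot runs as well as the target. Caballero et al. (2022) model breaks in a scaling curve explicitly. We know of no earlier minimax bound on compute when the region of validity is unknown.

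Statistically, we estimate a linear functional over a union of linear spaces. For a given observation scheme, Cai & Low (2004) and Juditsky & Nemirovski (2020) show that problems over unions of convex sets are governed by pairs of sets, up to a factor logarithmic in their number. The principle that pairs matter is theirs. We optimize the observation scheme under a cost, count the pairs that must be paid for separately, and determine when the logarithmic factor can be removed. Selection by pairwise comparison of estimators is due to Lepski (1990); see Kerkyacharian et al. (2001) for several coordinates. Chakraborty & Maity (2026) study a related price of adaptation for sources with unknown biases.

On the algorithmic side, Feige et al. (1994) showed that sequential algorithms compute a noisy OR or maximum without a union-bound logarithm. Reischuk & Schmeltz (1991) proved that non-sequential noisy computation can require that logarithm. Our tournament is in this tradition. It must handle unequal prices, and comparisons that carry no guarantee unless a true onset takes part. Gharat et al. (2026) study priced comparisons for identifying a Condorcet winner as the error probability vanishes. Our lower bounds use standard change-of-measure and second-moment arguments (Tsybakov, 2009; Lattimore & Szepesvári, 2020).

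## 3 The Scaling Prediction Problem with an Unknown Onset

**Background.** A configuration $x\in[0,\infty)^p$ lists the logarithms of $p$ design factors, each relative to its smallest value. Write $|x|$ for the $\ell_1$ norm. Inequalities, maxima $\vee$ and minima $\wedge$ of vectors are coordinatewise. A run at $x$ costs $c(x)=e^{|x|}$ and returns

$$Y=f(x)+\sigma\xi,\qquad \xi\sim\mathcal N(0,1). \tag{1}$$

The noise is independent across runs, and $\sigma>0$ is known. If the two factors are parameters and tokens, $c$ is proportional to the usual FLOP count. The goal is to predict $y_*=f(x_*)$ at a target $x_*$.

**Definition 1** (Onset). Let $\mathbb N=\{0,1,\dots\}$. A point $t\in\mathbb N^p$ is an *onset* of $f$ if $f$ is affine on $Q_t=\{x:x\ge t\}$. Its *level* is $|t|$. Put $\Delta_T=\{t\in\mathbb N^p:|t|=T\}$, and let $\mathcal F_T$ be the class of measurable functions with an onset in $\Delta_T$. We call $B=e^T$ the *onset cost*.

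Thus $\mathcal F_0$ is the linear model of ELMS, and $\mathcal F_T\subset\mathcal F_{T+1}$. Integer onsets are a convenience: rounding a real onset up multiplies its cost by at most $e^p$.

**Designs.** A *fixed* design lists its runs in advance. A *sequential* design may choose each run, and when to stop, using past results and randomization. A design has *budget* $C$ if its total cost is at most $C$ on every execution. It is *$(\varepsilon,\delta)$-accurate* on a class if its output $\hat y$ satisfies $\mathbb P_f(|\hat y-y_*|>\varepsilon)\le\delta$ for every $f$ in the class.

**Assumption 1.** All levels considered are at most an integer $L\ge1$, and every coordinate of $x_*$ is at least $2L$. With $R=|x_*|$, every requested accuracy satisfies $0<\varepsilon\le\sigma R$. Also $0<\delta\le1/8$.

The noise of a single extrapolation has order $\sigma R$, so $n=\sigma^2R^2/\varepsilon^2\ge1$ is the natural number of replications. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $p$.

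**Probes.** For $z\in[0,L]^p$, let $r=|x_*-z|\in[1,R]$ and $u=(x_*-z)/r\ge0$. Run once at $z$ and once at $z+u$, and form $(1-r)Y_z+rY_{z+u}$. This costs $(1+e)c(z)$. The result is Gaussian, with variance at most $2\sigma^2R^2$ and mean

$$\phi(z)=(1-r)f(z)+rf(z+u).$$

If $z$ dominates an onset, then $\phi(z)=y_*$.

For $a\le\sigma R$ and $\gamma\le1/2$, an *$(a,\gamma)$-probe at $z$* averages $\lceil4\sigma^2R^2a^{-2}\log(2/\gamma)\rceil$ independent copies. By the Gaussian tail bound, it is within $a$ of $\phi(z)$ with probability at least $1-\gamma$. Its cost is

$$\lesssim c(z)\,\sigma^2R^2a^{-2}\log(1/\gamma). \tag{2}$$

## 4 An Unknown Onset Squares the Onset Cost

We begin with just two possible onsets.

**Proposition 4.1** (Two Candidates). *Under Assumption 1, the least budget of a design that is $(\varepsilon,\delta)$-accurate for all $f$ with onset $t$ or $t'$ is $\asymp n\,c(t\vee t')\log(1/\delta)$. This holds for both fixed and sequential designs.*

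Taking $t=t'\in\Delta_T$ gives the known-onset budget $nB\log(1/\delta)$. For distinct $t,t'\in\Delta_T$ we have $c(t\vee t')=Be^{|t-t'|/2}$, which can be as large as $B^2$.

**Example 1.** Let $x_1$ be log model size and $x_2$ log data size. For an increasing affine function $\ell$ and $\eta>0$, set

$$f_0=\ell+\eta\min(x_1-T,0),\qquad f_1=f_0+\eta\big(x_1-T-2(T-x_2)_+\big)_+ .$$

Under $f_0$, the return to model size drops permanently at size $B$, and $(T,0)$ is an onset. Under $f_1$, the drop is an effect of insufficient data, and $(0,T)$ is an onset. Both laws begin at a run of cost $B$. Yet $f_0=f_1$ on every run of cost at most $B^2$, and their values at the target differ by an arbitrary amount, depending on $\eta$.

Let $C_{\rm seq}$ and $C_{\rm fix}$ be the least budgets of sequential and fixed designs that are $(\varepsilon,\delta)$-accurate on $\mathcal F_T$. For $p\ge2$, write

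$$N_T=(T+1)^{p-2}=(1+\log B)^{p-2}.$$

**Theorem 4.2** (Minimax Compute). *Let $p\ge2$ and $1\le T\le L$. Under Assumption 1,*

$$C_{\rm seq}\asymp n\,B^2N_T\log\frac1\delta,\qquad C_{\rm fix}\asymp n\,B^2N_T\log\frac{N_T}{\delta}.$$

*The lower bounds hold even if $f$ is known to be continuous, piecewise linear and increasing in every coordinate.*

The factor $N_T$ arises because the break in Example 1 can be explained by a shortage of any combination of the other $p-1$ factors. There are about $N_T$ such explanations, and a run of cost comparable to $B^2$ tests only a constant number of them. Larger runs test more of them, but their cost grows faster than the information they supply.

**Implication for ESS.** With the identity link, Definition 1 of ELMS assigns the ESS $\log(1/\delta)/(2\varepsilon^2)$ to an interval of length $2\varepsilon$. Suppose that $C$ exceeds a sufficiently large constant times $B^2N_T\log(1/\delta)$. By Proposition 4.1 and Theorem 4.2, the best ESS that a fixed-length interval can guarantee has order

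$$\frac{C}{\sigma^2R^2B}\ \text{ for a known onset},\qquad \frac{C}{\sigma^2R^2B^2N_T}\ \text{ on }\mathcal F_T .$$

*Remark 1* (Diagnostics). ELMS suggests detecting misspecification by cross-validating the ESS on training points. This may reveal that a break exists. It cannot decide which law to extrapolate in Example 1 unless some run costs more than $B^2$, because the data otherwise have the same distribution under both.

## 5 Attaining the Bound by Active Selection

**A Fixed Design.** For $p\ge2$, let $Z_T$ consist of those $z\in\mathbb N^p$ whose coordinates can be split into two nonempty groups, each with sum $T$. This set has $\lesssim N_T$ points, each of cost $B^2$. We show that any two members of $\Delta_T$ lie below a common point of $Z_T$. Probe every $z\in Z_T$, call the result $\hat\phi(z)$, and output

$$\hat y=\max_{t\in\Delta_T}\ \min_{z\in Z_T,\ z\ge t}\hat\phi(z). \tag{3}$$

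This max–min form is familiar from isotonic regression. Here it places $\hat y$ between two probes that lie beyond the true onset, however wrong the other probes are.

**A Tournament with Stakes.** The estimator (3) needs a union bound over probes. A sequential design can avoid it by repeating only the comparisons that remain in dispute.

The input is a finite set of candidates $V\subset\mathbb N^p\cap[0,L]^p$, a nonempty subset $V_0$, tolerances $a_t\in(0,\sigma R]$, and $\gamma\le1/2$. Call a pair *eligible* if at least one of its members is in $V_0$. Define its *stake* by

$$\rho(t,t')=\frac{c(t\vee t')}{\max(a_t,a_{t'})^2}.$$

Let $w_t$ be the maximum of $\rho(t,t)$ and the stakes of the eligible pairs containing $t$.

*Step 1:* For each $t\in V$, obtain $\hat y_t$ from an $(a_t/8,\gamma/2)$-probe at $t$. Give $t$ the balance $w_t\log_2(2/\gamma)$.

*Step 2:* Find an eligible pair of surviving candidates with $|\hat y_t-\hat y_{t'}|>a/2$, where $a=\max(a_t,a_{t'})$. If there is none, stop.

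*Step 3:* Take a fresh $(a/8,1/10)$-probe at $t\vee t'$. The candidate whose estimate is closer to the result gains $\rho(t,t')$, and the other loses $2\rho(t,t')$. Break ties arbitrarily. Eliminate the loser if its balance is at most zero, and return to Step 2.

**Proposition 5.1.** *Under Assumption 1, the tournament always terminates and costs $\lesssim\sigma^2R^2\log(1/\gamma)\sum_{t\in V}w_t$. If $t^*\in V$ is an onset of $f$, then with probability at least $1-\gamma$, the candidate $t^*$ survives and every surviving $t\in V_0$ satisfies*

$$|\hat y_t-y_*|\le\max(a_t,a_{t^*}).$$

Each comparison removes one stake from the total balance, and that stake pays for its runs. The balance of a true onset drifts upward however often it is challenged.

**How Many Configurations Are Needed.** For $p=2$, the set $Z_T$ is the single point $(T,T)$, so two configurations suffice. For $p\ge3$, no analogue of the three-scale theorem of ELMS holds on $\mathcal F_T$.

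**Theorem 5.2.** *Let $p\ge3$ and $1\le T\le L$, and suppose Assumption 1 holds. There are constants $\theta_1,\theta_2,m_0>0$, depending only on $p$, with the following properties.*

*(1) If a sequential design is $(\varepsilon,\delta)$-accurate on $\mathcal F_T$ and visits at most $m$ distinct configurations on each execution, then its budget is*
$$\gtrsim nN_T\,B^{\,2+\theta_1m^{-1/(p-2)}}.$$

*(2) For $m\ge m_0$, some fixed design with at most $m$ distinct configurations is $(\varepsilon,\delta)$-accurate on $\mathcal F_T$ with budget*
$$\lesssim n\,m\log(m/\delta)\,B^{\,2+\theta_2m^{-1/(p-2)}}.$$

In particular, for constant $\delta$, a budget within a constant factor of $C_{\rm seq}$ requires $m=\Omega((\log B)^{p-2})$.

## 6 Adaptation to an Unknown Onset Cost

A practitioner may know only a crude cap $e^L$ on the onset cost, and would like a better forecast whenever the law begins earlier. Fix $\varepsilon_0>0$, put $n_0=\sigma^2R^2/\varepsilon_0^2$, and define

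$$\varepsilon_T=\begin{cases}\varepsilon_0\,e^{T/2},&p=1,\\ \varepsilon_0\,e^{T}\sqrt{N_T},&p\ge2.\end{cases}$$

By Section 4, if $\varepsilon_L\le\sigma R$, then accuracy $\varepsilon_T$ on $\mathcal F_T$ costs $\asymp n_0\log(1/\delta)$ for any single $T\le L$. Call a design *adaptive* if it is $(\varepsilon_T,\delta)$-accurate on $\mathcal F_T$ for every $T=0,\dots,L$.

**Theorem 6.1.** *Suppose Assumption 1 holds, with $\varepsilon_L\le\sigma R$.*

*(1) If $p\ge2$, the least budget of an adaptive sequential design is $\asymp n_0\log(1/\delta)$.*

*(2) If $p=1$, it is $\asymp L\,n_0\log(1/\delta)$. If the design visits at most $m$ distinct scales on each execution, its budget is also $\gtrsim L\,n_0\,e^{L/(32m)}$.*

With one factor, a late break can hide at any of $L$ levels, and each level is equally expensive to check. With several factors, the tolerance $\varepsilon_T$ already allows for the conflict between two onsets of level $T$. Checking an early candidate against a later one is then geometrically cheaper. The proof narrows an interval of levels from both ends, and spends most of its budget when that interval is short.

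## 7 Shape Assumptions That Avoid the Squaring

Theorem 4.2 shows that continuity and monotonicity do not help. Two stronger assumptions do.

**Proposition 7.1.** *Under Assumption 1, the following budgets suffice for a fixed design to be $(\varepsilon,\delta)$-accurate.*

*(1) On the additive functions $f(x)=\sum_jf_j(x_j)$ in $\mathcal F_T$, a budget $\lesssim nB\log(1/\delta)$.*

*(2) On the convex functions in $\mathcal F_T$, a budget $\lesssim nB(T+1)^{p-1}\log((T+1)/\delta)$. The same holds on the concave functions in $\mathcal F_T$.*

The design in (1) uses only the coordinate axes, like an L-shaped grid. Example 1 shows that such a grid needs some global assumption on how the factors interact. Linearity beyond an onset is not enough.

## 8 Conclusion and Further Remarks

For eventually log-linear laws in a fixed number $p\ge2$ of factors, we determined the minimax budget up to constants under Assumption 1. The onset cost enters linearly when the onset is known, and quadratically when only a bound on its cost is known. This limits every extension of the ELMS design that must tolerate an unknown onset.

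The results have limitations. They concern the worst case, and we report no experiments on how often real loss surfaces resemble Example 1. The upper bounds assume exact linearity beyond the onset, a known noise level and freely chosen configurations. We have not determined the leading constants or their growth with $p$, and we do not claim that the logarithmic factors in Proposition 7.1(2) are optimal.

## A Missing Proofs

We use two standard facts. The Bretagnolle–Huber inequality states that $P(A^c)+Q(A)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $A$. For a sequential design with runs $X_1,X_2,\dots$, the chain rule gives

$$\mathrm{KL}(\mathbb P_f\|\mathbb P_g)=\frac1{2\sigma^2}\,\mathbb E_f\sum_i\big(f(X_i)-g(X_i)\big)^2. \tag{4}$$

See Lattimore & Szepesvári (2020, Chapters 14–15). The number of runs is bounded, since each costs at least 1.

**Lemma A.1.** *Consider a design with budget $C$, a function $f_0$, and a finite family $(f_s)_{s\in S}$. Suppose that an event $A$ satisfies $\mathbb P_0(A^c)\le\delta$ and $\mathbb P_s(A)\le\delta$ for all $s\in S$, where $\delta\le1/8$.*

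*(i) If $\sum_{s\in S}(f_s(x)-f_0(x))^2\le\kappa c(x)$ for all $x$, then $C\gtrsim\sigma^2\kappa^{-1}\,\#S\,\log(1/\delta)$.*

*(ii) Suppose the design visits at most $m$ distinct configurations on each execution. Suppose there are sets $S(x)\subset S$, measurable in $x$, such that for all $x$,*
$$\#S(x)\le\frac{\#S}{16m},\qquad\sum_{s\notin S(x)}(f_s(x)-f_0(x))^2\le\kappa c(x).$$
*Then $C\gtrsim\sigma^2\kappa^{-1}\,\#S$.*

*Proof.* (i) By Bretagnolle–Huber, each $\mathrm{KL}(\mathbb P_0\|\mathbb P_s)$ is at least $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. By (4), their sum is at most $\kappa C/(2\sigma^2)$.

(ii) Let $q_s$ be the probability under $f_0$ that some run has $s\in S(X_i)$. Then $\sum_sq_s\le\#S/16$, so $q_s\le1/8$ for at least half of the indices.

For such an $s$, modify the design to abort just before its first run with $s\in S(X_i)$. Let $A_s$ be the event that it does not abort and $A$ occurs. Then $\mathbb P_0(A_s^c)+\mathbb P_s(A_s)\le2\delta+q_s\le3/8$. Hence the modified experiment has divergence at least $\log(4/3)$.

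By (4), that divergence is at most
$$\frac1{2\sigma^2}\,\mathbb E_0\sum_{i:\,s\notin S(X_i)}\big(f_s(X_i)-f_0(X_i)\big)^2,$$
where the runs are those of the original design. Summing over $s$ gives $\frac12\#S\log(4/3)\le\kappa C/(2\sigma^2)$. $\square$

**Lemma A.2.** *Let $p\ge2$ and $\mu(t)=\min_jt_j$.*

*(i) For $t,t'\in\mathbb N^p$, we have $|t\vee t'|=|t|+|t'|-|t\wedge t'|$ and $|t\wedge t'|\ge\min(\mu(t),|t'|)$.*

*(ii) We have $\#\Delta_T\le(T+1)N_T$ and $\sum_{t\in\Delta_T}e^{-\mu(t)}\le2pN_T$.*

*(iii) We have $\#Z_T\le2^pN_T$. For all $t,t'\in\Delta_T$, some $z\in Z_T$ satisfies $z\ge t\vee t'$.*

*Proof.* (i) The identity holds in each coordinate. For the inequality, $|t\wedge t'|\ge\sum_j\min(\mu(t),t'_j)\ge\min(\mu(t),|t'|)$.

(ii) A point of $\Delta_T$ is determined by $p-1$ coordinates in $\{0,\dots,T\}$. If one specified coordinate equals $k$, only $p-2$ are free. So at most $pN_T$ points have $\mu(t)=k$, and $\sum_{k\ge0}e^{-k}<2$.

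(iii) There are at most $2^p$ splits, and each leaves $p-2$ free coordinates. Given $t,t'$, let $J=\{j:t_j>t'_j\}$ if $t\ne t'$, and let $J=\{1\}$ otherwise. Since $|t|=|t'|$, both $J$ and its complement are nonempty. The vector $t\vee t'$ equals $t$ on $J$ and $t'$ off $J$, so its sum on each group is at most $T$. Increase one coordinate in each group until both sums equal $T$. $\square$

**Proof of Proposition 4.1.**

*Proof.* Let $z=t\vee t'$. An $(\varepsilon,\delta)$-probe at $z$ gives the upper bound.

For the lower bound, put $h(x)=|x|-|z|$ and $\eta=3\varepsilon/h(x_*)$. Since $z\le x_*/2$, we have $\eta\le6\varepsilon/R$. Define
$$f_0=\eta h\,\mathbf 1_{Q_t^c},\qquad f_1=f_0+\eta h\,\mathbf 1_{Q_z}.$$
Then $f_0=0$ on $Q_t$. Since $Q_t\cap Q_{t'}=Q_z$, we have $f_1=\eta h$ on $Q_{t'}$. The target values are $0$ and $3\varepsilon$. As $h^2\le e^h$ for $h\ge0$, we have $(f_1-f_0)^2\le\eta^2c(x)/c(z)$. Apply Lemma A.1(i) with $A=\{|\hat y|\le\varepsilon\}$. $\square$

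**Proof of Proposition 5.1.**

*Proof.* **Step 1: Cost.** Let $b=\log_2(2/\gamma)$. A candidate $t$ enters a comparison only with a positive balance, and then loses at most $2w_t$. So its balance always exceeds $-2w_t$. Each comparison lowers the total balance by exactly its stake. The stakes therefore sum to at most $(b+2)\sum_tw_t$.

There are finitely many possible stakes, all positive, so the tournament terminates. By (2), a comparison costs $\lesssim\sigma^2R^2$ times its stake. The initial probe at $t$ costs $\lesssim\sigma^2R^2\rho(t,t)\log(1/\gamma)$, and $\rho(t,t)\le w_t$. This proves the cost bound.

**Step 2: Survival.** With probability at least $1-\gamma/2$, we have $|\hat y_{t^*}-y_*|\le a_{t^*}/8$. Condition on initial estimates for which this holds.

Consider a comparison of $t^*$ with $t'$, and let $a=\max(a_{t^*},a_{t'})$. Its probe has mean $y_*$, because $t^*\vee t'\ge t^*$. Given the past, with probability at least $9/10$ the probe is within $a/8$ of $y_*$, and hence within $a/4$ of $\hat y_{t^*}$. The two estimates are more than $a/2$ apart, so $t^*$ then wins.

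Let $M=2^{-W/w_{t^*}}$, where $W$ is the current balance of $t^*$. A comparison involving $t^*$ has stake $vw_{t^*}$ for some $v\in(0,1]$. In conditional expectation, it multiplies $M$ by at most
$$0.9\cdot2^{-v}+0.1\cdot4^{v}\le1.$$
The inequality holds because the left side is convex in $v$, and equals $1$ at $v=0$ and $0.85$ at $v=1$. Other comparisons leave $M$ unchanged.

Thus $M$ is a nonnegative supermartingale that starts at $\gamma/2$. Elimination requires $M\ge1$, which has probability at most $\gamma/2$ by the maximal inequality.

**Step 3: Accuracy.** If $t^*$ and $t\in V_0$ both survive, the stopping rule gives $|\hat y_t-\hat y_{t^*}|\le\frac12\max(a_t,a_{t^*})$. Adding $a_{t^*}/8$ proves the claim. $\square$

**Proof of Theorem 4.2.**

*Proof.* **Step 1: The hard family.** Permute coordinates so that $x_{*,1}$ is the largest. Then $x_{*,1}-T\ge R/(2p)$. Set $\eta=3\varepsilon/(x_{*,1}-T)$, so that $\sigma^2/\eta^2\gtrsim n$.

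Write $x=(x_1,x')$, and let $S=\{s\in\mathbb N^{p-1}:|s|=T\}$. Then $\#S=\binom{T+p-2}{p-2}\asymp N_T$. For an affine $\ell$ with positive slopes, define

$$g_s(x)=\Big(x_1-T-2\sum_j(s_j-x'_j)_+\Big)_+,\qquad f_0=\ell+\eta\min(x_1-T,0),\qquad f_s=f_0+\eta g_s .$$

The functions $f_0$ and $f_s$ are continuous, piecewise linear and increasing in every coordinate. We have $f_0=\ell$ on $Q_{(T,0)}$ and $f_s=\ell+\eta(x_1-T)$ on $Q_{(0,s)}$, so all of them belong to $\mathcal F_T$.

The target lies in all of these orthants, so $f_s(x_*)-f_0(x_*)=3\varepsilon$. For an accurate design, the event $A=\{|\hat y-f_0(x_*)|\le\varepsilon\}$ therefore satisfies the hypothesis of Lemma A.1.

**Step 2: Information in one run.** Put $h=|x|-2T$. The identity $2v_+=v+|v|$ gives
$$g_s(x)=\big(h-|x'-s|\big)_+ .$$
If $h\le0$, all the $g_s(x)$ vanish. If $h>0$, each is at most $h$. Moreover, $g_s(x)>0$ forces each coordinate of $s$ to be within $h$ of the corresponding coordinate of $x'$. Since $p-2$ coordinates determine $s$, for $h>0$ we obtain

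$$\#\{s:g_s(x)>0\}\le(2h+1)^{p-2},\qquad\Big(\sum_sg_s(x)\Big)^2\le h^2(2h+1)^{2p-4}\le Ke^{h/2}, \tag{5}$$

where $K$ depends only on $p$. In particular, for every $x$,

$$\sum_sg_s(x)^2\le\Big(\sum_sg_s(x)\Big)^2\le\frac{Kc(x)}{B^2}. \tag{6}$$

**Step 3: Sequential lower bound.** Apply Lemma A.1(i) with $\kappa=K\eta^2/B^2$. This gives $C_{\rm seq}\gtrsim nB^2N_T\log(1/\delta)$.

**Step 4: Fixed lower bound.** Let $(X_i)$ be an accurate fixed design with budget $C$. Put
$$v_s=\big(\eta g_s(X_i)/\sigma\big)_i,\qquad\Lambda=\frac{K\eta^2C}{\sigma^2B^2\,\#S}.$$
All inner products $\langle v_s,v_{s'}\rangle$ are nonnegative. By (6), their sum over all ordered pairs is at most $\Lambda\,\#S$. Hence $G=\{s:\|v_s\|_2^2\le2\Lambda\}$ contains at least half of $S$. For $s,s'\in G$, the inner product lies in $[0,2\Lambda]$.

Let $\bar{\mathbb P}$ be the uniform mixture of the $\mathbb P_s$ over $G$. The Gaussian likelihood ratio and convexity of the exponential give

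$$\chi^2(\bar{\mathbb P}\|\mathbb P_0)=\frac1{(\#G)^2}\sum_{s,s'\in G}\big(e^{\langle v_s,v_{s'}\rangle}-1\big)\le\frac4{(\#S)^2}\cdot\frac{e^{2\Lambda}-1}{2\Lambda}\cdot\Lambda\,\#S=\frac{2(e^{2\Lambda}-1)}{\#S}.$$

The event $A$ shows that the total variation distance is at least $3/4$. By Cauchy–Schwarz, $\chi^2\ge4(3/4)^2>2$. Thus $2\Lambda\ge\log(1+\#S)$, which gives $C\gtrsim nB^2N_T\log(1+N_T)$. Together with Step 3, this proves the lower bound on $C_{\rm fix}$.

**Step 5: Fixed upper bound.** Take an $(\varepsilon,\delta/\#Z_T)$-probe at each point of $Z_T\subset[0,T]^p$. By (2) and Lemma A.2(iii), the cost is $\lesssim nB^2N_T\log(N_T/\delta)$.

Let $t^*\in\Delta_T$ be an onset. With probability at least $1-\delta$, we have $|\hat\phi(z)-y_*|\le\varepsilon$ for all $z\in Z_T$ with $z\ge t^*$. Taking $t=t^*$ in (3) then gives $\hat y\ge y_*-\varepsilon$. For every $t$, the minimum in (3) includes some $z\ge t\vee t^*$. Hence $\hat y\le y_*+\varepsilon$.

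**Step 6: Sequential upper bound.** Run the tournament with $V=V_0=\Delta_T$, $a_t=\varepsilon$ and $\gamma=\delta$, and output the estimate of any survivor. Lemma A.2(i) gives $w_t\le\varepsilon^{-2}B^2e^{-\mu(t)}$. By Lemma A.2(ii), $\sum_tw_t\le2p\,\varepsilon^{-2}B^2N_T$. Proposition 5.1 gives the required accuracy and budget. $\square$

**Proof of Theorem 5.2.**

*Proof.* (1) Use the hard family above. Define $h_0>-1/2$ by $(2h_0+1)^{p-2}=\#S/(16m)$. Let $S(x)=\{s:g_s(x)>0\}$ if $|x|\le2T+h_0$, and let $S(x)=\emptyset$ otherwise. By (5), $\#S(x)\le\#S/(16m)$.

The sum $\sum_{s\notin S(x)}g_s(x)^2$ vanishes unless $h=|x|-2T>\max(h_0,0)$. In that case it is at most
$$Ke^{h/2}\le Ke^{-h_0/2}c(x)/B^2.$$
Lemma A.1(ii) gives $C\gtrsim nB^2N_Te^{h_0/2}$. Since $\#S\gtrsim T^{p-2}$, we have $h_0/2\ge\theta_1Tm^{-1/(p-2)}-1/4$ for a suitable $\theta_1>0$.

(2) Let $m_0=2^{p+1}(p+2)^{p-2}$. Let $q$ be the largest integer with $2^{p+1}(q+p+1)^{p-2}\le m$. Then $q\ge1$ and $q\gtrsim m^{1/(p-2)}$. Define
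$$Z'=\big\{(Tz/q)\wedge(T,\dots,T):z\in Z_{q+p}\big\}.$$
This set has at most $m/2$ points, each of cost at most $B^{2+2p/q}$.

For $t\in\Delta_T$, the vector $\lceil qt/T\rceil$ has sum at most $q+p$, so it lies below a point of $\Delta_{q+p}$. By Lemma A.2(iii), any two members of $\Delta_T$ therefore lie below a common point of $Z'$. Step 5 above now applies with $Z'$ in place of $Z_T$. Each probe uses two configurations, and the total cost is $\lesssim n\,m\log(m/\delta)B^{2+2p/q}$. $\square$

**Proof of Theorem 6.1(1).**

*Proof.* The lower bound is Theorem 4.2 with $T=1$. We construct a design that attains it. Let $T_f\le L$ be the least level of an onset of $f$, and fix an onset $t^*$ of that level. Since $\varepsilon_T$ increases with $T$, it suffices to achieve error $\varepsilon_{T_f}$.

**Step 1: A test.** For $0\le T\le U\le L$, put $j=U-T$. The procedure $\mathrm{Test}(T,U)$ runs the tournament with

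$$V_0=\Delta_T,\qquad V=\bigcup_{k=T}^L\Delta_k,\qquad a_t=\varepsilon_{|t|}\,e^{(U-|t|)/4},\qquad\gamma=\delta2^{-j-1}.$$

The tolerance increases with $|t|$ and is at most $\varepsilon_L\le\sigma R$. If some member of $V_0$ survives, the test *accepts* and returns its estimate. Otherwise it *rejects*.

Suppose that $T\le T_f$, so that $t^*\in V$. By Proposition 5.1, with probability at least $1-\gamma$ both of the following hold.

- (a) If the test rejects, then $T<T_f$. Indeed, $t^*$ survives, so it cannot belong to $V_0$.
- (b) If the test accepts and $U\le T_f$, then the returned value has error at most $a_{t^*}\le\varepsilon_{T_f}$.

**Step 2: Cost of a test.** Let $t\in\Delta_T$ and $t'\in\Delta_{T+d}$, where $d\ge0$. Substituting the definitions gives

$$\rho(t,t')=\frac{e^{2T+d-|t\wedge t'|}}{\varepsilon_0^2\,e^{2T+2d}N_{T+d}\,e^{(j-d)/2}}=\frac{e^{-(j+d)/2}\,e^{-|t\wedge t'|}}{\varepsilon_0^2\,N_{T+d}}.$$

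Also $\rho(t',t')\le\rho(t,t')$. By Lemma A.2(i), $|t\wedge t'|$ is at least $\mu(t)$ and at least $\min(\mu(t'),T)$. Therefore

$$w_t\le\frac{e^{-j/2}e^{-\mu(t)}}{\varepsilon_0^2N_T},\qquad w_{t'}\le\frac{e^{-(j+d)/2}\big(e^{-\mu(t')}+e^{-T}\big)}{\varepsilon_0^2N_{T+d}}\quad(d\ge1).$$

Using Lemma A.2(ii) and $(T+d+1)e^{-T}\le d+1$, we get

$$\sum_{t\in V}w_t\le\varepsilon_0^{-2}e^{-j/2}\sum_{d\ge0}e^{-d/2}(2p+d+1)\lesssim\varepsilon_0^{-2}e^{-j/2}.$$

So the test costs $\lesssim n_0e^{-j/2}\log(2^{j+1}/\delta)$.

**Step 3: The search.** Start with $T=0$ and $U=L$. While $T\le U$, perform $\mathrm{Test}(T,U)$ with fresh runs. If it rejects, increase $T$ by one. If it accepts, store the returned value and decrease $U$ by one. Output the last stored value, or zero if there is none.

The gap $j$ takes each of the values $L,L-1,\dots,0$ exactly once. On every execution, the total cost is therefore
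$$\lesssim n_0\sum_{j\ge0}e^{-j/2}\log(2^{j+1}/\delta)\lesssim n_0\log(1/\delta).$$

**Step 4: Correctness.** Condition on the past before each test and take a union bound. With probability at least $1-\delta$, statements (a) and (b) hold for every test started with $T\le T_f$. On this event, (a) shows by induction that $T\le T_f$ throughout.

The search ends with $U+1=T\le T_f\le L$. Hence $U$ has decreased at least once, so some test accepted. The last accepting test used the final value of $U$ plus one, which is at most $T_f$. By (b), the output has error at most $\varepsilon_{T_f}$. $\square$

**Proof of Theorem 6.1(2).**

*Proof.* For the upper bound, run the tournament with $V=V_0=\{0,\dots,L\}$, $a_t=\varepsilon_t$ and $\gamma=\delta$. Every stake equals $\varepsilon_0^{-2}$, so the cost is $\lesssim Ln_0\log(1/\delta)$. Output the estimate of the smallest survivor. If $T$ is an onset, then on the event of Proposition 5.1 this survivor is at most $T$, and its error is at most $\varepsilon_T$.

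For the lower bounds, let $f_0=0$ and $S=\{1,\dots,L\}$. For $s\in S$, define
$$f_s(x)=3\varepsilon_s\,\frac{(x-s)_+}{R-s}.$$
Then $f_s\in\mathcal F_s$ and $f_s(x_*)=3\varepsilon_s$. So the event $A=\{|\hat y|\le\varepsilon_0\}$ satisfies the hypothesis of Lemma A.1. Since $R-s\ge R/2$,

$$f_s(x)^2\le\frac{36\varepsilon_0^2}{R^2}\,c(x)\,(x-s)_+^2\,e^{-(x-s)}. \tag{7}$$

The sum $\sum_s(x-s)_+^2e^{-(x-s)/2}$ is bounded by an absolute constant. Lemma A.1(i) therefore applies with $\kappa\lesssim\varepsilon_0^2/R^2$, and gives $C\gtrsim Ln_0\log(1/\delta)$.

For $m$ scales, put $h_0=L/(16m)-1$ and $S(x)=\{s\in S:0<x-s\le h_0\}$. Then $\#S(x)\le h_0+1=L/(16m)$. Outside $S(x)$, the right side of (7) is nonzero only if $x-s>h_0$. So Lemma A.1(ii) applies with $\kappa\lesssim e^{-h_0/2}\varepsilon_0^2/R^2$, and gives $C\gtrsim Ln_0e^{L/(32m)}$. $\square$

**Proof of Proposition 7.1.**

*Proof.* (1) Every coordinate of an onset in $\Delta_T$ is at most $T$, so each $f_j$ is affine on $[T,\infty)$. Let $e_j$ be the coordinate vectors, and put $r_j=x_{*,j}-T$. Then
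$$y_*=\sum_{j=1}^p\Big[(1-r_j)f(Te_j)+r_jf\big((T+1)e_j\big)\Big]-(p-1)f(0).$$
One run for each term gives an unbiased Gaussian estimate with cost $\lesssim B$ and variance $\lesssim\sigma^2R^2$. Averaging $\lesssim n\log(1/\delta)$ copies gives the required accuracy.

(2) In a probe, $z+u=(1-1/r)z+(1/r)x_*$. If $f$ is convex, this gives $\phi(z)\le y_*$, with equality at an onset. Hence $y_*=\max_{t\in\Delta_T}\phi(t)$.

Take an $(\varepsilon,\delta/\#\Delta_T)$-probe at every $t\in\Delta_T$ and output the largest result. With probability at least $1-\delta$, all probes are within $\varepsilon$ of their means, so the output is within $\varepsilon$ of $y_*$. The cost bound follows from (2) and $\#\Delta_T\le(T+1)^{p-1}$. For concave $f$, output the smallest result instead. $\square$
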